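\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Tl}{\mathcal{T}_{l}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{\bf A short proof of the Gindikin theorem\\ on homogeneous cones}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\small\textbf{Abstract.} In this paper, we give a short proof of the
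theorem which determines the real multipliers $\chi$ for which the generalized
power $\theta\mapsto\Delta_\chi(\theta^{-1})$ is the Laplace transform of a
positive measure on the closed homogeneous cone of a Vinberg algebra. The known
measures are obtained by one linear change of variables. To show that there are
no others, we write an arbitrary multiplier as the difference of two admissible
ones, whose measures are built on disjoint sets of columns of a triangular
matrix. One scalar product then shows that the second set of columns is empty.
The proof needs no analytic continuation, no distribution theory, no induction
on the rank of the cone and no classification of the boundary orbits.}

\medskip
\noindent Key words: Homogeneous cone; Vinberg algebra; generalized power; Riesz
measure; Gindikin set; convolution.

\section{Introduction}

On the cone of $(r,r)$ positive definite real matrices, the function
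$\theta\mapsto(\det\theta)^{-p}$ is the Laplace transform of a positive measure
exactly when
\begin{equation}\label{wishart}
p\in\Big\{0,\frac12,\dots,\frac{r-1}{2}\Big\}\cup\Big]\frac{r-1}{2},+\infty\Big[ ,
\end{equation}
and for $p\neq0$ these measures generate the Wishart distributions. This is a
special case of a theorem of Gindikin (1975), in which the cone is any
homogeneous cone and the power of the determinant is replaced by a generalized
power $\Delta_\chi$ with $r$ real exponents. The admissible $\chi$ form the
Gindikin set $\Xi$, and the corresponding measures $R_\chi$ are the Riesz
measures. Ishi (2000) proved the theorem by relating the Riesz distributions,
defined by analytic continuation, to the decomposition of the closed cone into
orbits of a triangular group, and he described each $R_\chi$ as a measure on one
orbit. Boutouria and Hassairi (2009) formulated the result for a Vinberg algebra
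indexed by a partially ordered set, the setting of Andersson and Wojnar (2004).
Their argument goes through an orbit decomposition and an induction on the rank,
in which generalized Riesz measures are evaluated on suitable test functions.

The difficult half of the theorem is the necessity of the condition
$\chi\in\Xi$. Elementary proofs of it are known when the cone is symmetric and
all the exponents are equal. Shanbhag (1988) and Casalis and Letac (1994)
exclude one interval of values of $p$ by integrating the determinant, with the
help of a Cayley type identity, and reach the other intervals by convolution.
Sokal (2011) simplified this argument, gave another one based on local
integrability, and asked whether these methods can handle several exponents or
non-symmetric cones.

The aim of the present work is to give an elementary proof for every homogeneous
cone and every real multiplier (Theorem \ref{main}). An element of $\Xi$ comes
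with a set of columns, and its Riesz measure is concentrated on the products
$UU^*$, where $U$ is a triangular matrix whose nonzero columns are the given
ones. We observe that \emph{every} multiplier is a difference
$\chi=\chi^+-\chi^-$ of two elements of $\Xi$ with disjoint sets of columns. If a
positive measure $\mu$ has the Laplace transform $\Delta_\chi(\theta^{-1})$, then
\[
\mu*R_{\chi^-}=R_{\chi^+}.
\]
But adding an element of the closed cone cannot remove a column. Hence $\chi^-$
has no column, that is $\chi=\chi^+\in\Xi$.

The theorem itself is not new, and neither is our construction of $R_\chi$, which
is the decomposition of Bartlett (1933) as it appears for homogeneous cones in
Ishi (2000) and Graczyk and Ishi (2014). The idea of moving the parameter by a
convolution is taken from Shanbhag and from Casalis and Letac, and the use of the
support to rule out a factorization of a Wishart distribution goes back to
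L\'evy (1948). The closest argument that we know is in a footnote to the appendix
of Sokal (2011), where certain negative values of $p$ are excluded because
$R_{p}*R_{-p}$ would be the Dirac measure; this corresponds to $\chi^+=0$. Our
contribution is the decomposition $\chi=\chi^+-\chi^-$ which, together with Lemma
\ref{orbit}, excludes all the multipliers outside $\Xi$ at once. Besides the
definition of the cone and of its dual, we only use the injectivity of the
Laplace transform.

\section{Vinberg algebras and homogeneous cones}

In this section, we fix the notation, following Andersson and Wojnar (2004), and
we prove the one algebraic identity that we need.

Let $(I,\preceq)$ be a finite partially ordered set, and let $\prec$ be the
strict order. Let $\cA$ be a space of matrices $A=(a_{jk})_{j,k\in I}$ whose
entries belong to real vector spaces $\cA_{jk}$ of finite dimensions
$n_{jk}=n_{kj}$, where $\cA_{jj}=\R$ and $\cA_{jk}=\{0\}$ if $j$ and $k$ are not
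comparable. It carries a linear involution $A\mapsto A^*$, which maps $\cA_{jk}$
onto $\cA_{kj}$ and fixes the diagonal entries, and a matrix product, defined by
bilinear maps $\cA_{ij}\times\cA_{jk}\to\cA_{ik}$ in which the diagonal entries
act as scalars. We write $\tr A=\sum_j a_{jj}$. We denote by $E_j$ the matrix
whose only nonzero entry is $a_{jj}=1$, by $e=\sum_jE_j$ the unit, and we set
\[
\cH=\{A;\ A^*=A\},\qquad \Tl=\{T;\ t_{jk}=0\text{ unless }k\preceq j\},
\]
\[
\Tl^+=\{T\in\Tl;\ t_{jj}>0\text{ for all }j\}.
\]
Then $\cA$ is a Vinberg algebra if, for all $A,B,C\in\cA$ and $S,T,U\in\Tl$,
\[
\begin{array}{rlrl}
i)&\|A\|^2:=\tr(AA^*)>0\text{ if }A\neq0,\quad& ii)&(AB)^*=B^*A^*,\\[2pt]
iii)&\tr(AB)=\tr(BA),& iv)&\tr(A(BC))=\tr((AB)C),\\[2pt]
v)&(ST)U=S(TU),& vi)&T(UU^*)=(TU)U^*.
\end{array}
\]
Thus $\Tl$ is an associative algebra in which $(ST)_{jj}=s_{jj}t_{jj}$. The
matrices of $\Tl$ with zero diagonal are nilpotent, so that $\Tl^+$ is a group.
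According to Vinberg (1963), the sets
\[
\cP=\{TT^*;\ T\in\Tl^+\}\qquad\text{and}\qquad\cP^*=\{T^*T;\ T\in\Tl^+\}
\]
are open convex homogeneous cones of $\cH$, dual to each other for the scalar
product $\tr(\theta X)$, and in both cases the factor $T$ is unique. Every
homogeneous cone is isomorphic to such a cone $\cP$.

\begin{lemma}\label{identity}
For all $W,U\in\Tl$, we have
\begin{equation}\label{square}
\tr\big((W^*W)(UU^*)\big)=\|WU\|^2 .
\end{equation}
In particular, $\tr((W^*W)X)\geq0$ for all $X$ in the closure $\overline{\cP}$ of
$\cP$.
\end{lemma}

\begin{proof}
By $iv)$ and $vi)$, the left-hand side is $\tr\big(W^*((WU)U^*)\big)$. By $iii)$
and $iv)$, this is $\tr\big((WU)(U^*W^*)\big)$, which equals $\|WU\|^2$ by $ii)$.
The inequality follows for $X\in\cP$, and then by continuity.
\end{proof}

\section{Riesz measures on a homogeneous cone}

\subsection{Generalized power}

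We identify a multiplier $\chi$ with its family of exponents
$(\lambda_j)_{j\in I}\in\R^I$. The generalized power is defined on $\cP$ by
$\Delta_\chi(TT^*)=\prod_jt_{jj}^{2\lambda_j}$, $T\in\Tl^+$; here $t_{jj}^2$ is
the quotient of the large and strict principal minors of order $j$ of Boutouria
and Hassairi (2009). The inverse of $\theta=T^*T\in\cP^*$ is
$\theta^{-1}=T^{-1}(T^{-1})^*\in\cP$, so that
\begin{equation}\label{power}
\Delta_\chi(\theta^{-1})=\prod_{j\in I}t_{jj}^{-2\lambda_j},\qquad
\Delta_{\chi+\chi'}=\Delta_\chi\Delta_{\chi'}.
\end{equation}
The Laplace transform of a positive measure $\mu$ on $\cH$ is
\[
L_\mu(\theta)=\int e^{-\tr(\theta X)}\mu(dX),\qquad\theta\in\cP^*.
\]
We recall that $L_{\mu*\nu}=L_\mu L_\nu$, and that two positive measures whose
Laplace transforms are finite and equal on a nonempty open set are equal.

\subsection{Orbits in the closure $\overline{\cP}$ of $\cP$}

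For a map $\psi:I\to\{0,1\}$, let $e_\psi=\sum_j\psi(j)E_j$. The vector space
$\Tl e_\psi$ consists of the $U\in\Tl$ whose $k$th column is zero whenever
$\psi(k)=0$. Its subset $\Tl^+e_\psi$ is the open set defined by $u_{jj}>0$
whenever $\psi(j)=1$, since for such a $U$ we have $U=(U+e-e_\psi)e_\psi$. The
orbit of $e_\psi$ is
\[
\cO_\psi=\{UU^*;\ U\in\Tl^+e_\psi\}\subset\overline{\cP}.
\]
It is $\sigma$-compact, hence a Borel set. We will not need to know that these
orbits cover $\overline{\cP}$, but only the following property.

\begin{lemma}\label{orbit}
Let $X\in\overline{\cP}$ and $Y\in\cO_\omega$. If $X+Y\in\cO_\psi$, then
$\omega\leq\psi$.
\end{lemma}

\begin{proof}
Write $Y=VV^*$ with $V\in\Tl^+e_\omega$, and $X+Y=UU^*$ with $U=Te_\psi$,
$T\in\Tl^+$. Let $j$ be such that $\psi(j)=0$, and let $W=E_jT^{-1}$ be the $j$th
row of $T^{-1}$. Then $WU=E_je_\psi=0$, and Lemma \ref{identity} gives
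\[
0=\|WU\|^2=\tr((W^*W)X)+\|WV\|^2\geq\|WV\|^2 .
\]
Hence $0=(WV)_{jj}=v_{jj}/t_{jj}$, so that $\omega(j)=0$.
\end{proof}

\subsection{Gamma functions}

For $\psi:I\to\{0,1\}$, we put $n_j^\psi=\sum_{k\prec j}\psi(k)n_{jk}$ and
\[
\Xi(\psi)=\Big\{\chi\in\R^I;\ \lambda_j>\frac{n_j^\psi}{2}\text{ if }\psi(j)=1,\quad
\lambda_j=\frac{n_j^\psi}{2}\text{ if }\psi(j)=0\Big\}.
\]
In particular $\Xi(0)=\{0\}$. For $\chi\in\Xi(\psi)$, we consider on
$\Tl^+e_\psi$ the measure
\[
m(dU)=\prod_{\psi(j)=1}u_{jj}^{2\lambda_j-n_j^\psi-1}\,dU,
\]
where $dU$ is a Lebesgue measure on $\Tl e_\psi$ (the unit mass at $0$ if
$\psi=0$). The integral
\[
\Gamma_\psi(\chi)=\int e^{-\|U\|^2}m(dU)
\]
is finite and positive. Indeed $\|U\|^2=\sum_{j,k}\|u_{jk}\|^2$, so that it is a
product of Gaussian integrals and of the numbers
$\frac12\Gamma(\lambda_j-n_j^\psi/2)$, $\psi(j)=1$.

\begin{prop}\label{gamma}
Let $\chi\in\Xi(\psi)$, and let $R_\chi$ be the image of $m/\Gamma_\psi(\chi)$ by
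the map $U\mapsto UU^*$. Then $R_\chi$ is concentrated on $\cO_\psi$, and
$L_{R_\chi}(\theta)=\Delta_\chi(\theta^{-1})$ for all $\theta\in\cP^*$.
\end{prop}

\begin{proof}
The first assertion is clear. Let $\theta=T^*T$ with $T\in\Tl^+$. The linear map
$U\mapsto TU$ of $\Tl e_\psi$ maps $\Tl^+e_\psi$ onto itself. The $j$th row of
$U$ varies in a space of dimension $\psi(j)+n_j^\psi$, and the $j$th row of $TU$
is $t_{jj}$ times this row plus a linear function of the rows $k\prec j$. The
determinant of the map is therefore $\prod_jt_{jj}^{\psi(j)+n_j^\psi}$. Since
$(TU)_{jj}=t_{jj}u_{jj}$, and since $n_j^\psi=2\lambda_j$ when $\psi(j)=0$, the
substitution $V=TU$ gives $m(dV)=\prod_jt_{jj}^{2\lambda_j}\,m(dU)$. Using
(\ref{square}) and (\ref{power}), we obtain
\[
\Gamma_\psi(\chi)L_{R_\chi}(\theta)=\int e^{-\|TU\|^2}m(dU)
=\prod_{j\in I}t_{jj}^{-2\lambda_j}\int e^{-\|V\|^2}m(dV)
=\Gamma_\psi(\chi)\Delta_\chi(\theta^{-1}).\qedhere
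\]
\end{proof}

\subsection{Riesz measures}

The Gindikin set is $\Xi=\bigcup_{\psi\in\{0,1\}^I}\Xi(\psi)$.

\begin{theorem}\label{main}
Let $\cP$ be the homogeneous cone of a Vinberg algebra and let $\chi\in\R^I$. The
function $\theta\mapsto\Delta_\chi(\theta^{-1})$ on $\cP^*$ is the Laplace
transform of a positive measure on $\overline{\cP}$ if and only if $\chi\in\Xi$.
\end{theorem}

The necessity will be deduced from the following decomposition.

\begin{prop}\label{difference}
Every $\chi\in\R^I$ can be written $\chi=\chi^+-\chi^-$, where
$\chi^+\in\Xi(\psi^+)$, $\chi^-\in\Xi(\psi^-)$, and the maps
$\psi^+,\psi^-:I\to\{0,1\}$ have disjoint supports.
\end{prop}

\begin{proof}
Starting from the minimal elements of $I$, define successively the numbers
\begin{equation}\label{c}
c_j=\lambda_j-\frac12\sum_{k\prec j}\sgn(c_k)\,n_{jk},
\end{equation}
with $\sgn(0)=0$. Let $\psi^\pm$ be the indicator function of
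$\{j;\ \pm c_j>0\}$, and let $\chi^\pm$ have the exponents
$\lambda_j^\pm=\max(\pm c_j,0)+\frac12n_j^{\psi^\pm}$. Then
$\chi^\pm\in\Xi(\psi^\pm)$. As $\sgn(c_k)=\psi^+(k)-\psi^-(k)$, the relation
(\ref{c}) says that $\lambda_j^+-\lambda_j^-=\lambda_j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
$(\Leftarrow)$ This is Proposition \ref{gamma}.

$(\Rightarrow)$ Let $\mu$ be a positive measure on $\overline{\cP}$ such that
$L_\mu(\theta)=\Delta_\chi(\theta^{-1})$, and write $\chi=\chi^+-\chi^-$ as in
Proposition \ref{difference}. By Proposition \ref{gamma} and (\ref{power}), the
measures $\mu*R_{\chi^-}$ and $R_{\chi^+}$ have the same Laplace transform on
$\cP^*$. Hence
\[
\mu*R_{\chi^-}=R_{\chi^+}.
\]
It follows that for $\mu\otimes R_{\chi^-}$-almost every $(X,Y)$, we have
\[
X\in\overline{\cP},\qquad Y\in\cO_{\psi^-},\qquad X+Y\in\cO_{\psi^+}.
\]
As neither $\mu$ nor $R_{\chi^-}$ is zero, such a pair exists, and Lemma
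\ref{orbit} gives $\psi^-\leq\psi^+$. The supports being disjoint, $\psi^-=0$.
Thus $\chi^-=0$ and $\chi=\chi^+\in\Xi$.
\end{proof}

\begin{remark}
The theorem remains true for positive measures on the whole space $\cH$. In fact,
if $L_\mu(\theta)=\Delta_\chi(\theta^{-1})$ on $\cP^*$, then
$L_\mu(s\theta)=s^{-\sum_j\lambda_j}L_\mu(\theta)$ does not grow exponentially as
$s\to+\infty$. Therefore $\mu$ gives no mass to the open half-space
$\{X;\ \tr(\theta X)<0\}$. This holds for every $\theta\in\cP^*$, so that the
support of $\mu$ is contained in $\overline{\cP}$.
\end{remark}

\begin{example}
The proof shows that $\chi\in\Xi$ if and only if all the numbers (\ref{c}) are
nonnegative. For $(r,r)$ real matrices and $\chi=(p,\dots,p)$, we have
$c_j=p-\frac{j-1}{2}$ as long as the preceding $c_k$ are positive, and once a
$c_j$ is zero, so are the following ones. This gives (\ref{wishart}). For
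instance, if $r=2$ and $p=\frac14$, then $\chi^+=(\frac14,\frac12)$ and
$\chi^-=(0,\frac14)$. The identity $\mu*R_{\chi^-}=R_{\chi^+}$ would produce a
singular matrix by increasing the entry $x_{22}$ of a positive semidefinite matrix
with $x_{11}>0$, which is impossible.
\end{example}

We finally check that Theorem \ref{main} gives the result in the form stated by
Boutouria and Hassairi (2009), who describe the Gindikin set as a sum. Let $\wp$
be the set of minimal elements of $I$, and let $\cS$ be the set of separators,
that is of the elements lying strictly above two distinct elements. Put
\[
B_i=\{j;\ i\preceq j\}\setminus\cS\quad\text{if }i\in\wp,\qquad
B_i=\{j;\ i\preceq j\}\quad\text{if }i\in\cS,
\]
and let $\Xi(i)$ be the union of the $\Xi(\psi)$ over the maps $\psi$ which vanish
outside $B_i$. For such a $\psi$, we have $\psi(j)=n_j^\psi=0$ unless
$i\preceq j$, so that $\Xi(\psi)$ is the set that they denote by $\Xi(i,\psi)$.
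There is one difference of convention: their definition of $\wp$ omits the
isolated elements of $I$, if there are any. These have to be included, as one sees
from the gamma measures when $I$ has a single element.

\begin{corollary}
We have $\displaystyle\Xi=\sum_{i\in\wp\cup\cS}\Xi(i)$.
\end{corollary}

\begin{proof}
By Theorem \ref{main} and convolution, $\Xi$ is stable under addition, so that it
contains the sum. Conversely, the $B_i$ cover $I$: if $j\in\cS$ then $j\in B_j$,
and otherwise $j\in B_i$ for any minimal $i\preceq j$. Choose disjoint, possibly
empty, sets $I_i\subset B_i$ with union $I$. For $\chi\in\Xi(\psi)$, let
$\psi_i=\psi\mathbf{1}_{I_i}$, and let $\chi_i$ have the exponents
\[
\Big(\lambda_j-\frac{n_j^\psi}{2}\Big)\mathbf{1}_{I_i}(j)+\frac{n_j^{\psi_i}}{2},
\qquad j\in I.
\]
Then $\chi_i\in\Xi(\psi_i)\subset\Xi(i)$, and $\sum_i\chi_i=\chi$ because
$\sum_in_j^{\psi_i}=n_j^\psi$.
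\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}%
\setlength{\itemsep}{0pt}}
\item Andersson, S. A. and Wojnar, G. G. (2004). Wishart distributions on
homogeneous cones. \emph{J. Theoret. Probab.} 17, 781--818.
\item Bartlett, M. S. (1933). On the theory of statistical regression.
\emph{Proc. Roy. Soc. Edinburgh} 53, 260--283.
\item Boutouria, I. and Hassairi, A. (2009). Riesz exponential families on
homogeneous cones. arXiv:0906.1892.
\item Casalis, M. and Letac, G. (1994). Characterization of the J{\o}rgensen set
in generalized linear models. \emph{Test} 3, 145--162.
\item Gindikin, S. G. (1975). Invariant generalized functions in homogeneous
domains. \emph{Funct. Anal. Appl.} 9, 50--52.
\item Graczyk, P. and Ishi, H. (2014). Riesz measures and Wishart laws associated
to quadratic maps. \emph{J. Math. Soc. Japan} 66, 317--348.
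\item Ishi, H. (2000). Positive Riesz distributions on homogeneous cones.
\emph{J. Math. Soc. Japan} 52, 161--186.
\item L\'evy, P. (1948). The arithmetical character of the Wishart distribution.
\emph{Proc. Cambridge Philos. Soc.} 44, 295--297.
\item Shanbhag, D. N. (1988). The Davidson--Kendall problem and related results on
the structure of the Wishart distribution. \emph{Austral. J. Statist.} 30A,
272--280.
\item Sokal, A. D. (2011). When is a Riesz distribution a complex measure?
\emph{Bull. Soc. Math. France} 139, 519--534.
\item Vinberg, E. B. (1963). The theory of homogeneous convex cones.
\emph{Trudy Moskov. Mat. Obshch.} 12, 303--358.
\end{list}

\end{document}
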